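\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\cD{{\mathcal D}}
\def\cS{{\mathcal S}}
\def\cL{{\mathcal L}}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{\bf Communication-efficient distributed optimization\\ with individually optimal local work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents on a graph jointly minimize a sum of convex sample losses and a regularizer. They differ in (i) the amount and the smoothness of their data, (ii) their ability to evaluate Hessians, and (iii) their speed and availability. We determine how much local work each of them has to commit: up to a subpolynomial factor, every loss needs only as many evaluations as it would need if it were minimized alone. Specifically, let the $\nu_j$-th derivative of loss $j$ be $L_j$-Lipschitz, $\nu_j\in\{1,2,3\}$, and let $\kappa=MR^2/\varepsilon$, where $M$ is the smoothness of the sum, $R$ the initial distance and $\varepsilon$ the accuracy. One randomized method uses $\kappa^{1/2+o(1)}$ aggregations of a single vector and, simultaneously for all $j$, evaluates loss $j$ at most $\kappa^{o(1)}\big(1+(L_jR^{\nu_j+1}/\varepsilon)^{2/(3\nu_j+1)}\big)$ times in expectation. The number of losses and the spread of their constants are arbitrary, and an agent sets its load without knowing the constants of the others. We prove a matching lower bound on the load of every agent for all randomized algorithms, treat the strongly convex case, and bound the running time under variable loads and random participation.
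\end{abstract}

\section{INTRODUCTION}

Learning and estimation tasks are increasingly solved by the devices that collect the data. These devices are rarely alike. A method that asks the same work of all of them is paced by the hardest data and the slowest hardware in the network.

The problem studied here is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \Phi(x):=F(x)+r(x),\qquad F:=\sum_{i=1}^n\sum_{j\in\cD_i}\ell_j ,
\end{equation}
where agent $i$ holds the convex sample losses $\ell_j$, $j\in\cD_i$, and $r$ is a convex regularizer. Averaging weights are absorbed into the losses.

Decentralized ADMM \cite{shi} solves a local sub-problem exactly in each round, whereas DRUID \cite{druid} takes one gradient or (quasi-)Newton step on it. Yu and Freris \cite{source} proposed DRUID-VL, in which agent $i$ takes its own number of stochastic Newton steps, participates at random, and broadcasts one vector. Their analysis postulates that each local step is a contraction, and gives a rate determined by the least favorable agent. It leaves the underlying question open: \emph{how much local work does each agent really have to do, and does this depend on the other agents?} Studies of heterogeneous timing \cite{even,tyurin} concern delays and first-order oracles, and do not answer it.

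For a single convex function whose $\nu$-th derivative is $L$-Lipschitz, the optimal number of evaluations is of order $(LR^{\nu+1}/\varepsilon)^{2/(3\nu+1)}$ \cite{nesterov,ms,ass,kg,carmon}. For $\nu=3$, gradients and Hessians suffice \cite{superfast,dorn}. Two lines of work extend this to sums. \emph{Sliding} methods separate the evaluation counts of two or a few terms \cite{lan,kamzolov,ivanova,bylinkin}, but repeating their nesting loses a factor for each further term. \emph{Variance reduction} handles many terms. For gradient methods on linear models, non-uniform sampling exploits unequal constants \cite{nuacdm}. For Newton methods the optimal complexity was found only recently: Zhang, Chen, Li and Zhang \cite{zhang} obtained $\tilde O(S+S^{5/7}\varepsilon^{-2/7})$ evaluations for the average of $S$ convex losses with a common Hessian-Lipschitz constant, with a lower bound for zero-respecting algorithms, and Tsedenov and Kovalev \cite{tsedenov} obtained the factor $S^{6/7}$ under averaged assumptions. These are the results closest to ours. They bound the total number of evaluations in terms of one constant.

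A heterogeneous network calls for three further properties:
\begin{enumerate}
\item \emph{individual guarantees}, since evaluations cannot be moved from a slow agent to a fast one;
\item \emph{arbitrarily many kinds of losses}, with constants on all scales and with gradient and Newton agents side by side;
\item \emph{few and short messages}, so that curvature is used without being transmitted.
\end{enumerate}
We show that all three can be had at once.

\medskip\noindent\textbf{Contributions:}
\begin{enumerate}
\item We give a method, NEST, whose global schedule does not depend on the individual losses. For each sample, the agent that holds it chooses a gradient or a Newton model and one number, its \emph{effort}.
\item We prove that every loss is evaluated at most $\kappa^{o(1)}$ times as often as if it were alone, while the network performs $\kappa^{1/2+o(1)}$ aggregations (\textit{Theorem}~\ref{thm:main}). The overhead depends neither on the number of losses nor on their constants.
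\item We prove a matching lower bound on the load of each agent, for all randomized algorithms (\textit{Theorem}~\ref{thm:lower}). Up to the overhead, there is therefore no trade-off between the loads of different agents.
\item We bound the running time under arbitrary per-round loads and participation probabilities. The term due to local work is optimal up to the same overhead (\textit{Corollary}~\ref{cor:time}).
\end{enumerate}

\section{PRELIMINARIES}

\subsection{Problem Formulation}

A convex loss has \emph{type} $(\nu,L)$, with $\nu\in\{1,2,3\}$, if its $\nu$-th derivative is $L$-Lipschitz in operator norm. Loss $\ell_j$ has type $(\nu_j,L_j)$, and we put
\[
\alpha_j:=\frac{2}{3\nu_j+1}\in\Big\{\frac12,\frac27,\frac15\Big\}.
\]
An \emph{evaluation} of $\ell_j$ at a point returns its gradient and, if $\nu_j\ge2$, its Hessian. Local work is the number of evaluations. Arithmetic on stored quantities is not charged.

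One agent, the \emph{coordinator}, holds $r$ and can apply its proximal map. A \emph{query} at $x$ sends $x$ down a spanning tree and collects the sum of one vector per agent. Every message is thus a single vector in $\R^d$.

\subsection{Local Models}

Write $D_\ell(x,y):=\ell(x)-\ell(y)-\langle\nabla\ell(y),x-y\rangle$. One evaluation at an \emph{anchor} $y$ provides the following model of $\nabla\ell_j$:
\[
m_j(x;y):=\begin{cases}\nabla\ell_j(y),&\nu_j=1,\\ \nabla\ell_j(y)+\nabla^2\ell_j(y)(x-y),&\nu_j\in\{2,3\}.\end{cases}
\]
Such models are standard control variates \cite{gower,svrc}. The next lemma bounds their error by a quantity that is additive over the losses. It is classical for $\nu_j=1$, and we claim no novelty for the other cases.

\begin{lemma}\label{lem:model}
For all $x,y$ (with $0^0=1$),
\[
\|\nabla\ell_j(x)-m_j(x;y)\|^2\le4L_j\|x-y\|^{\nu_j-1}D_{\ell_j}(x,y).
\]
\end{lemma}

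\section{ALGORITHM}

The coordinator runs the recursion in Algorithm~\ref{alg:coord}. A call receives a point $u$ and a $\lambda$-strongly convex function $\psi$, which is $r$ plus an isotropic quadratic. It returns an approximate minimizer $x$ of $F+\psi$ and a subgradient $s\in\partial\psi(x)$. Let $\lambda_0$ be the parameter of the outermost call, and let $\kappa:=M/\lambda_0$, where $M$ is the Lipschitz constant of $\nabla F$. We assume $\kappa\ge16$, enlarging $M$ if needed. The parameters are
\begin{equation}\label{eq:param}
\begin{gathered}
\beta=2^{-14},\qquad k=\max\Big\{2^{14},\big\lceil e^{\sqrt{\ln\kappa\,\ln\ln\kappa}}\big\rceil\Big\},\\
P=1+\lceil\log_48\kappa\rceil,\qquad J=\lceil\log_k8\kappa\rceil,\qquad \Theta=(kP^J)^{C_0},
\end{gathered}
\end{equation}
where $C_0\ge1$ is an absolute constant fixed in \textit{Lemma}~\ref{lem:call}. Note that $\beta k^2\ge k$.

\begin{algorithm}[t]
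\caption{\texttt{NEST}, coordinator: $\textsc{Solve}(\psi,\lambda,u)$}\label{alg:coord}
\begin{algorithmic}[1]
\If{$\lambda\ge8M$}
\State $G\gets\textsc{Query}(u)$; \ \Return $\big(\argmin_x\{\langle G,x\rangle+\psi(x)\},\,-G\big)$
\EndIf
\Statex \textbf{\textit{Accelerated proximal steps:}}
\State $\Lambda\gets\beta k^2\lambda$; \ $x_0\gets u$; \ $z_0\gets u$
\For{$t=1,\dots,k$}
\State $c_t\gets\big((t-1)x_{t-1}+2z_{t-1}\big)/(t+1)$
\State $(x_t,s_t)\gets\textsc{Solve}\big(\psi+\frac\Lambda2\|\cdot-c_t\|^2,\ \Lambda,\ c_t\big)$ \Comment{child $t$}
\State $G_t\gets\textsc{Query}(x_t)$
\State $z_t\gets z_{t-1}-\frac{t}{2\Lambda}\big(G_t+s_t-\Lambda(x_t-c_t)\big)$
\EndFor
\Statex \textbf{\textit{Reduction of the subgradient:}}
\State $(x,s)\gets\textsc{Solve}\big(\psi+\frac{3\lambda}2\|\cdot-x_k\|^2,\ 4\lambda,\ x_k\big)$ \Comment{successor}
\State \Return $\big(x,\ s-3\lambda(x-x_k)\big)$
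\end{algorithmic}
\end{algorithm}

The calls form a deterministic tree that every agent can compute. A node is a \emph{leaf} if $\lambda\ge8M$. Otherwise it is \emph{internal}, with $k$ \emph{children} and one \emph{successor}. We write $N\preceq N'$ if $N$ lies on the path from the root to $N'$. A path has at most $P$ nodes and at most $J$ child edges. Each node carries labels $(\lambda_N,\rho_N,\pi_N)$. The root has $(\lambda_0,\rho_0,1)$, where $\rho_0>0$ estimates the initial distance, and the labels propagate as
\begin{equation}\label{eq:labels}
\text{child }t:\ \big(\beta k^2\lambda,\ t^{-3/2}\rho,\ \pi/t\big),\qquad\qquad
\text{successor}:\ \big(4\lambda,\ \rho/4,\ \pi\big).
\end{equation}
Here $\rho_N$ is the nominal radius of the call and $\pi_N$ is its share of the work. A leaf \emph{issues} one query, and an internal node issues $k$ queries. For an internal node $N$, let $y_N$ be its first query point $x_1$.

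The answer to a query is $\sum_jG_j$, where $G_j$ is given by Algorithm~\ref{alg:agent}. The only parameter of sample $j$ is its effort $B_j\ge1$. The sample is evaluated at every query issued by a node with $\pi>1/B_j$. Further down the tree it is replaced by its model, with an occasional unbiased correction. All random choices are independent.

\begin{algorithm}[t]
\caption{\texttt{NEST}, sample $j$: response to a query at $x$ issued by node $N'$}\label{alg:agent}
\begin{algorithmic}[1]
\If{$B_j\pi_{N'}>1$} evaluate $\ell_j$ at $x$ and \Return $\nabla\ell_j(x)$ \EndIf
\State $W\gets$ the first node on the path from the root to $N'$ with $B_j\pi_W\le1$
\State $N\gets$ the last node of this path that is reached from $W$ by zero or more edges to child $1$
\If{this is the first query issued by $N$} evaluate $\ell_j$ at $x$, store the model, and \Return $\nabla\ell_j(x)$ \EndIf
\State $q\gets\min\big\{1,\ \Theta B_j\pi_{N'}\big(1+\|x-y_N\|^2/\rho_N^2\big)\big\}$
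\State with probability $1-q$, \Return $m_j(x;y_N)$
\State otherwise evaluate $\ell_j$ at $x$ and \Return $m_j(x;y_N)+q^{-1}\big(\nabla\ell_j(x)-m_j(x;y_N)\big)$
\end{algorithmic}
\end{algorithm}

The model at $y_N$ is available whenever it is used. Indeed, by the choice of $N$, such a query is not made inside child $1$ of $N$. It therefore comes after the first query issued by $N$, at which the model was stored.

The accelerated steps are those of Monteiro and Svaiter \cite{ms}, with parameters fixed in advance and proximal distances controlled on average, as in \cite{kg}. The successors implement recursive regularization \cite{az,foster}. Our contribution is to nest these so that one trajectory offers good anchors on all scales, and to control the noise of all scales jointly.

\section{CONVERGENCE ANALYSIS}

We work under the following assumptions. The last one is used only in \textit{Corollary}~\ref{cor:time}. All proofs are given in the appendix.

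\begin{assumption}\label{as:loss}
Each $\ell_j$ is convex and has type $(\nu_j,L_j)$. The gradient of $F$ is $M$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:reg}
The regularizer is proper, closed and convex. The function $\Phi$ has a minimizer $x^\star$ with $\|x^0-x^\star\|\le R$, where $x^0$ is the starting point. We write $\Phi^\star:=\Phi(x^\star)$.
\end{assumption}
\begin{assumption}\label{as:part}
The graph is connected and has diameter $\Delta$. In each round, agent $i$ is active with probability $p_i\ge p_{\min}>0$, independently of the past. An active agent may perform $E_i\ge1$ evaluations and broadcast one vector to its neighbors. An inactive agent only stores what it receives.
\end{assumption}

We write $a\lesssim b$ if $a\le(kP^J)^Cb$ for an absolute constant $C$. In \textit{Lemmas}~\ref{lem:error}--\ref{lem:noise}, $C$ does not depend on $C_0$. By \eqref{eq:param}, every such factor is at most
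\[
\Gamma:=\exp\big(C'\sqrt{\ln\kappa\,\ln\ln\kappa}\big)=\kappa^{o(1)}
\]
for a suitable absolute constant $C'$.

Consider one outermost call. For a node $N$ with input $(\psi_N,\lambda_N,u_N)$ and output $(x,s)$, let $\Psi_N:=F+\psi_N$ have minimizer $x_N^\star$ and minimum $\Psi_N^\star$, and put
\[
\delta_N:=\|u_N-x_N^\star\|,\qquad e_N:=\nabla F(x)+s\in\partial\Psi_N(x).
\]
A query $v$ at the point $x^v$ has answer $\nabla F(x^v)+\xi^v$, and $\xi^v$ has zero mean given the past. We measure the noise by
\[
\sigma_N:=\frac{1}{(\lambda_N\rho_N)^2}\sum_{v\text{ issued by }N}\E\|\xi^v\|^2,\qquad V_N:=\sum_{N'\succeq N}\pi_{N'}\sigma_{N'} .
\]
The subscript $0$ refers to the root. All expectations are finite, because the call flips finitely many coins.

The first lemma bounds the residual of every call. It also shows that the nominal radii are correct on average.

\begin{lemma}\label{lem:error}
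For every node $N$,
\begin{equation}\label{eq:residual}
\E\|e_N\|^2\le\tfrac18\lambda_N^2\,\E\delta_N^2+3(6P)^J(\lambda_N\rho_N)^2\,V_N/\pi_N .
\end{equation}
Moreover, $\sum_N\pi_N\E\delta_N^2/\rho_N^2\lesssim\delta_0^2/\rho_0^2+V_0$.
\end{lemma}

The next lemma shows that $y_N$ is a good anchor for all queries made during the call $N$. For a leaf, put $Z_N:=\delta_N^2/\rho_N^2$. For an internal node, put $Z_N:=\rho_N^{-2}\sum_{t=1}^k(\delta_t^2+\|e_t\|^2/\Lambda^2)$, where $\delta_t$ and $e_t$ belong to its child $t$.

\begin{lemma}\label{lem:anchor}
We have $\sum_N\pi_N\E Z_N\lesssim\delta_0^2/\rho_0^2+V_0$. If $v$ is issued by $N'$ and $N\preceq N'$ is internal, then on every sample path
\[
\|x^v-y_N\|^2\lesssim\sum_{N\preceq N''\preceq N'}\rho_{N''}^2Z_{N''},\qquad
D_F(x^v,y_N)\lesssim\sum_{N\preceq N''\preceq N'}\lambda_{N''}\rho_{N''}^2Z_{N''}.
\]
\end{lemma}

Good anchors in turn keep the noise small, provided that each effort is large enough:
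\begin{equation}\label{eq:effort}
B_j\ge\max\Big\{1,\ \big(L_j\rho_0^{\nu_j-1}/\lambda_0\big)^{\alpha_j}\Big\}\quad\text{for all }j.
\end{equation}

\begin{lemma}\label{lem:noise}
Under \eqref{eq:effort}, $V_0\lesssim\Theta^{-1}\big(\delta_0^2/\rho_0^2+V_0\big)$.
\end{lemma}

Choosing $\Theta$ large closes this loop.

\begin{lemma}\label{lem:call}
There is an absolute constant $C_0$ for which, under \eqref{eq:effort}:
\begin{enumerate}
\item[(a)] $\E\|e_0\|^2\le\lambda_0^2\delta_0^2/4$;
\item[(b)] the number of queries is $\lesssim\sqrt\kappa$;
\item[(c)] there are weights $\omega_v$, determined by the past and common to all samples, such that sample $j$ is evaluated at query $v$ with conditional probability at most $B_j\omega_v$, and $\sum_v\E\omega_v\lesssim1+\delta_0^2/\rho_0^2$.
\end{enumerate}
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:loss} and \ref{as:reg}, consider either of the following settings.
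\begin{enumerate}
\item[(i)] \emph{Convex.} For $\varepsilon>0$, let
\[
\kappa=\frac{MR^2}{\varepsilon},\qquad Q_j=\Big(\frac{L_jR^{\nu_j+1}}{\varepsilon}\Big)^{\alpha_j},\qquad \cL=1,\qquad w_j=1+Q_j .
\]
\item[(ii)] \emph{Strongly convex.} If $\Phi$ is $m$-strongly convex and $0<\varepsilon\le mR^2$, let
\[
\kappa=\frac Mm,\qquad Q_j=\Big(\frac{L_jR^{\nu_j-1}}{m}\Big)^{\alpha_j},\qquad \cL=1+\ln\frac{mR^2}{\varepsilon},\qquad
w_j=\begin{cases}(1+Q_j)\cL,&\nu_j=1,\\ Q_j+\cL,&\nu_j\ge2.\end{cases}
\]
\end{enumerate}
Then \texttt{NEST}, restarted in setting (ii), finds $x$ with $\E\Phi(x)-\Phi^\star\le\varepsilon$. It makes at most $\Gamma\sqrt\kappa\,\cL$ queries and, for every $j$, at most $\Gamma w_j$ evaluations of $\ell_j$ in expectation.
\end{theorem}

\begin{remark}
The sum, the other losses and the graph affect the bound for sample $j$ only through $R$, $m$ and $\Gamma$. Both randomization and smoothness are needed for this. For an average of $S$ losses, the lower bounds of Woodworth and Srebro \cite{ws} exceed the stand-alone costs by a factor $\sqrt S$ in two cases: for deterministic algorithms on smooth losses, and for randomized algorithms on Lipschitz losses at relative accuracy $1/S$.
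\end{remark}

Since $D_{\ell_j}\le D_F$, every loss also has type $(1,M)$. By declaring that type when it is better, we can always arrange $Q_j\le\sqrt\kappa$. The next theorem shows that nothing more can be saved. It applies to a single sample as well as to the total load of an agent.

\begin{theorem}\label{thm:lower}
Fix the types and the parameters of either setting of Theorem~\ref{thm:main}, and a nonempty set $\cS$ of samples. There is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$. Every randomized algorithm that guarantees $\E\Phi(x)-\Phi^\star\le\varepsilon$ on all admissible instances makes, on some instance, at least
\[
c\,|\cS|\Big(1+\min\big\{\sqrt\kappa,\ \min_{j\in\cS}Q_j\big\}\Big)
\]
evaluations of losses in $\cS$ in expectation. This remains true if communication and all other evaluations are free, and if an evaluation returns the value and derivatives of all orders.
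\end{theorem}

The corollary below converts these counts into rounds. Let $\mathcal W_i:=\sum_{j\in\cD_i}w_j$.

\begin{corollary}\label{cor:time}
Under Assumptions~\ref{as:loss}--\ref{as:part}, the expected number of rounds of \texttt{NEST} is at most
\begin{equation}\label{eq:time}
\Gamma\left(\frac{\Delta+\ln2n}{p_{\min}}\sqrt\kappa\,\cL+\max_{i}\frac{\mathcal W_i}{p_iE_i}\right).
\end{equation}
If $Q_j\le\sqrt\kappa$ for all $j$ and $d$ is large, every algorithm needs $\Omega\big((\cL\ln\kappa)^{-1}\max_i\mathcal W_i/(p_iE_i)\big)$ rounds in expectation on some instance.
\end{corollary}

\begin{remark}
We prove no lower bound for the first term of \eqref{eq:time}. The order $\sqrt\kappa\,\cL$ is known to be necessary for span-restricted methods, even for quadratic losses and unlimited local work \cite{as}. A further factor $\Delta$ is necessary for such methods on worst-case graphs \cite{scaman}.
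\end{remark}

\section{EXAMPLES}

We first take the setting of \cite{source}. Agent $i$ holds $D_i$ samples of weight $1/(nD_i)$. Before weighting, each loss is $m$-strongly convex and $M$-smooth and has an $L$-Lipschitz Hessian. Depending on the model that the agent chooses,
\[
\mathcal W_i=D_i\cL+D_i^{5/7}\Big(\frac{LR}{nm}\Big)^{2/7}\quad\text{(Newton)},\qquad
\mathcal W_i=\Big(D_i+\sqrt{D_i\kappa/n}\Big)\cL\quad\text{(gradient)}.
\]
Curvature thus removes the polynomial dependence on $\kappa$ from the load of the agent that uses it. This holds whatever the other agents choose, and no Hessian is transmitted. Agents with more data make fewer passes over it.

For a fixed total load $\sum_iE_i$, the second term of \eqref{eq:time} and its lower bound are smallest when $E_i\propto\mathcal W_i/p_i$. Among agents with identical data sizes and participation, uneven loads can therefore only raise this term, for any algorithm. This is in line with the experiments in \cite{source}, where a larger spread of the loads increased the communication cost.

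Finally, the gain over bounds with a common constant can be polynomial even in the total count. Take $S$ Newton losses in setting (i) with $Q_j=S/j$ and $\kappa=S^2$. \textit{Theorem}~\ref{thm:main} gives $S^{1+o(1)}$ evaluations in total. The bound of \cite{zhang}, applied with the largest constant, gives $\tilde O(S^2)$. Splitting the losses into a fixed number $g$ of classes, each charged at its largest constant, still gives order $S^{1+1/g}$. When all constants are equal, the polylogarithmic overhead in \cite{zhang} is smaller than $\Gamma$.

\section{CONCLUSION}

In a sum of arbitrarily many smooth convex losses, each loss can be charged its stand-alone cost up to a factor $\kappa^{o(1)}$, while the number of vector aggregations remains $\kappa^{1/2+o(1)}$ (\textit{Theorem}~\ref{thm:main}). The resulting load of every agent is almost optimal (\textit{Theorem}~\ref{thm:lower}), and each agent can set it locally. These are statements about oracle complexity: the constants in \eqref{eq:param} are far too large for practical use. It remains open whether $\Gamma$ can be made polylogarithmic, and whether the result extends to $\nu_j\ge4$.

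\section*{APPENDIX}

We use three elementary facts throughout. If $\Psi$ is $\lambda$-strongly convex with minimizer $x^\star$, and $g\in\partial\Psi(x)$, then
\begin{equation}\label{eq:sc}
\|x-x^\star\|\le\frac{\|g\|}{\lambda},\qquad \frac\lambda2\|x-x^\star\|^2\le\Psi(x)-\Psi(x^\star)\le\frac{\|g\|^2}{2\lambda}.
\end{equation}
If $\Psi$ is convex with a minimizer $x^\star$, and $\bar x$ minimizes $\Psi+a\|\cdot-u\|^2$ with $a>0$, then
\begin{equation}\label{eq:prox}
\|u-\bar x\|^2+\|\bar x-x^\star\|^2\le\|u-x^\star\|^2 .
\end{equation}
Finally, a path in the tree with $h$ child edges has $h+1$ runs of successor edges, each with at most $P$ possible lengths. Since $\sum_{t\le k}1/t\le1+\ln k=O(P)$, every node $N$ satisfies
\begin{equation}\label{eq:mass}
\sum_{N'\succeq N}\pi_{N'}\le\pi_N\sum_{h=0}^JP^{h+1}(1+\ln k)^h\lesssim\pi_N .
\end{equation}
Also, $P\ge3$, so $a^J\lesssim1$ for every absolute constant $a$.

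\begin{proof}[Proof of \textbf{Lemma}~\ref{lem:model}]
Drop the index $j$ and let $h=x-y$. A nonnegative function $\varphi$ with a $K$-Lipschitz gradient satisfies $\|\nabla\varphi(0)\|^2\le2K\varphi(0)$. For $\nu=1$, apply this to $\varphi(w)=D_\ell(x+w,y)$ with $K=L$.

For $\nu\ge2$, take $\varphi(w)=D_\ell(x+w,y+w)\ge0$. Then
\[
\nabla\varphi(w)=\big[\nabla\ell(x+w)-\nabla\ell(y+w)\big]-\nabla^2\ell(y+w)h ,
\]
so $\nabla\varphi(0)$ is the model error. If $\nu=2$, the bracket has Jacobian $\nabla^2\ell(x+w)-\nabla^2\ell(y+w)$, of norm at most $L\|h\|$, and the last term is $L\|h\|$-Lipschitz. Hence $K=2L\|h\|$. If $\nu=3$, then $\nabla\varphi(w)=\int_0^1(1-t)\nabla^3\ell(y+w+th)[h,h]\,dt$, so $K=L\|h\|^2/2$.
\end{proof}

\begin{proof}[Proof of \textbf{Lemma}~\ref{lem:error}]
Let $Y=6P$, and let $H\le J$ be the largest number of child edges on a path going down from $N$. We prove \eqref{eq:residual} with $Y^H$ in place of $Y^J$, by induction on $H$. We omit the subscript $N$.

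\emph{Leaves ($H=0$).} Here $e=\nabla F(x)-\nabla F(u)-\xi$. By \eqref{eq:sc}, $\|e\|\le M(\delta+\|e\|/\lambda)+\|\xi\|$. Since $\lambda\ge8M$,
\begin{equation}\label{eq:leaf}
\|e\|\le(\lambda\delta+8\|\xi\|)/7 .
\end{equation}
Thus $\|e\|^2\le\lambda^2\delta^2/8+3\|\xi\|^2$, which gives the claim.

\emph{The loop of an internal node.} Let $a_t=t/(2\Lambda)$ and $A_t=t(t+1)/(4\Lambda)$. Then $A_t=A_{t-1}+a_t$, $a_t^2\le A_t/\Lambda$, and $A_tc_t=A_{t-1}x_{t-1}+a_tz_{t-1}$. Put
\begin{equation}\label{eq:g}
g_t:=e_t-\Lambda(x_t-c_t)\in\partial\Psi(x_t).
\end{equation}
Then $z_t=z_{t-1}-a_t(g_t+\xi_t)$, where $\xi_t$ is the noise in $G_t$. Let $\mathcal P_t=A_t(\Psi(x_t)-\Psi^\star)+\frac12\|z_t-x_N^\star\|^2$, with $\mathcal P_0=\delta^2/2$. By convexity, the first term of $\mathcal P_t$ exceeds that of $\mathcal P_{t-1}$ by at most
\[
\langle g_t,A_tx_t-A_{t-1}x_{t-1}-a_tx_N^\star\rangle=A_t\langle g_t,x_t-c_t\rangle+a_t\langle g_t,z_{t-1}-x_N^\star\rangle .
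\]
Expanding the second term, and using that $\xi_t$ has zero conditional mean, we get
\begin{align*}
\E[\mathcal P_t-\mathcal P_{t-1}]
&\le A_t\,\E\Big[\langle g_t,x_t-c_t\rangle+\frac{\|g_t\|^2+\|\xi_t\|^2}{2\Lambda}\Big]\\
&=\frac{A_t}{2\Lambda}\,\E\big[\|e_t\|^2+\|\xi_t\|^2-\Lambda^2\|x_t-c_t\|^2\big]\\
&\le\frac{t(t+1)}{8\Lambda^2}\,\E\big[2\|e_t\|^2+\|\xi_t\|^2-\tfrac12\Lambda^2\delta_t^2\big].
\end{align*}
The last step uses $\delta_t\le\|x_t-c_t\|+\|e_t\|/\Lambda$. Let $V_t$ be the noise measure of child $t$. The induction hypothesis and \eqref{eq:labels} give
\[
2\E\|e_t\|^2\le\tfrac14\Lambda^2\E\delta_t^2+6Y^{H-1}\Lambda^2\rho^2V_t/(\pi t^2).
\]
Sum over $t$, using $t^2\le t(t+1)\le2t^2$ and $\Lambda\ge k\lambda$. With $U:=\pi\sigma+\sum_tV_t$, we obtain
\begin{equation}\label{eq:loop}
A_k\E[\Psi(x_k)-\Psi^\star]+\frac1{32}\sum_{t=1}^kt^2\,\E\delta_t^2\le\frac12\E\delta^2+2Y^{H-1}\rho^2\frac U\pi .
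\end{equation}
Since $A_k\lambda/2\ge1/(8\beta)$, it follows from \eqref{eq:sc} that
\begin{equation}\label{eq:contract}
\E\|x_k-x_N^\star\|^2\le2^{-12}\,\E\delta^2+2^{-10}\,Y^{H-1}\rho^2U/\pi .
\end{equation}

\emph{The chain of successors.} Let $N=N_0,N_1,\dots,N_S$ be the successive successors of $N$, ending in a leaf, so that $1\le S<P$. In this step, the index $s$ refers to $N_s$. These nodes share the values of $\pi$ and $\lambda\rho$, and $\lambda_s=4^s\lambda$. The bound \eqref{eq:contract} holds for each internal $N_s$, with its own $U_s$ and the same $H$.

Let $u_s$ be the input point of $N_s$, let $u_{S+1}=x$ be the common output, and let $\delta_s'=\|u_{s+1}-x_{N_s}^\star\|$. By \eqref{eq:prox}, $\delta_{s+1}\le\delta_s'$ for $s<S$. By \eqref{eq:sc}, $\lambda_S\delta_S'\le\|e_{N_S}\|$. The algorithm returns $e_N=e_{N_S}-\sum_{s<S}3\lambda_s(x-u_{s+1})$. Telescoping $x-u_{s+1}$ and using $\sum_{s<i}3\lambda_s\le\lambda_i$ gives
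\[
\|e_N\|\le\|e_{N_S}\|+\sum_{i=1}^S\lambda_i(\delta_i+\delta_i')\le7\sum_{s<S}\lambda_s\delta_s'+3\|\xi\|,
\]
where $\xi$ is the noise at the leaf, and we used \eqref{eq:leaf} and $\lambda_i\delta_i\le4\lambda_{i-1}\delta_{i-1}'$.

Write $|X|=(\E\|X\|^2)^{1/2}$, $b_s=\lambda_s|\delta_s'|$ and $n_s=\frac{\lambda\rho}{32}(Y^{H-1}U_s/\pi)^{1/2}$. By \eqref{eq:contract}, $b_0\le\lambda|\delta_N|/64+n_0$, and $b_s\le b_{s-1}/16+n_s$ for $1\le s<S$. Hence
\[
|e_N|\le\tfrac7{60}\lambda|\delta_N|+8\sum_{s<S}n_s+3|\xi| .
\]
We square this, apply the Cauchy--Schwarz inequality, and use $V_N=\sum_{s<S}U_s+\pi\sigma_{N_S}$:
\[
\E\|e_N\|^2\le\tfrac18\lambda^2\E\delta_N^2+2P\Big(64\sum_{s<S}n_s^2+9|\xi|^2\Big)\le\tfrac18\lambda^2\E\delta_N^2+18PY^{H-1}(\lambda\rho)^2\frac{V_N}\pi .
\]
As $18P=3Y$, this completes the induction.

\emph{The radii.} Let $\gamma_N=\pi_N\E\delta_N^2/\rho_N^2$. By \eqref{eq:loop} and \eqref{eq:labels}, the values of $\gamma$ at the children of $N$ sum to at most $16\gamma_N+64Y^JU_N$. By \eqref{eq:prox} and \eqref{eq:contract}, its value at the successor is at most $\gamma_N+Y^JU_N$.

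Say that a node has depth $h$ if there are $h$ child edges above it. The quantities $U_N$ of internal nodes of the same depth involve disjoint sets of nodes, so they sum to at most $V_0$. Let $T_h$ be the sum of $\gamma_N$ at depth $h$, and let $T_h'$ be the part due to nodes that are not successors. Then
\[
T_0'=\delta_0^2/\rho_0^2,\qquad T_h\le P(T_h'+Y^JV_0),\qquad T_{h+1}'\le16T_h+64Y^JV_0 .
\]
Thus $T_h'+Y^JV_0$ grows by a factor of at most $16P+65$ per depth. Summing over $h\le J$ proves the second claim.
\end{proof}

\begin{proof}[Proof of \textbf{Lemma}~\ref{lem:anchor}]
By \eqref{eq:labels}, $\pi/\rho^2$ does not decrease from a node to its child. The first claim therefore follows from \textit{Lemma}~\ref{lem:error} and $\sum_NV_N\le PV_0$.

For the second claim, write $\zeta=\rho\sqrt Z$ at every node, and consider an internal node with minimizer $x^\star$. Then $\delta_t\le\zeta$ and $\|e_t\|\le\Lambda\zeta$, so $\|x_t-c_t\|\le2\zeta$. By \eqref{eq:g} and \eqref{eq:sc},
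\begin{equation}\label{eq:local}
\|g_t\|\le3\Lambda\zeta\le k^2\lambda\zeta,\qquad \|x_t-x^\star\|\le k^2\zeta,\qquad \Psi(x_t)-\Psi^\star\le\tfrac12k^4\lambda\zeta^2 .
\end{equation}
The minimizer of child $t$ is within $\zeta$ of $x_t$, and its minimum is at most $\Psi(x_t)+2\Lambda\zeta^2$. The minimizer of the successor is within $\|x_k-x^\star\|$ of $x^\star$ by \eqref{eq:prox},\ and its minimum is at most $\Psi(x_k)$. So along any edge out of this node, the minimizer moves by at most $2k^2\zeta$, and the minimum increases by at most $k^4\lambda\zeta^2$.

Now number the nodes on the path from $N$ to $N'$ by $i=1,\dots,l$, where $l\le P$. Let $w=x^v$ if $N'$ is internal, and $w=x_{N'}^\star$ if $N'$ is a leaf. Since $\Psi_N\le\Psi_{N'}$, the above bounds give
\[
\|w-y_N\|\le3k^2\sum_i\zeta_i,\qquad \Psi_N(w)-\Psi_N^\star\le k^4\sum_i\lambda_i\zeta_i^2 .
\]
Let $g$ be the vector \eqref{eq:g} of node $N$ at $t=1$. Then $g-\nabla F(y_N)\in\partial\psi_N(y_N)$, and $\|g\|\le k^2\lambda_1\zeta_1$. By convexity of $\psi_N$, and since $\lambda_1\le\lambda_i$,
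\[
D_F(w,y_N)\le\Psi_N(w)-\Psi_N(y_N)-\langle g,w-y_N\rangle
\le k^4\sum_i\lambda_i\zeta_i^2+3k^4\lambda_1\zeta_1\sum_i\zeta_i\lesssim\sum_i\lambda_i\zeta_i^2 .
\]
This proves both bounds when $N'$ is internal. If $N'$ is a leaf, then $\|x^v-w\|=\zeta_l$ and $M\le\lambda_l$. The function $D_F(\cdot,y_N)$ is nonnegative with an $M$-Lipschitz gradient, so $D_F(x^v,y_N)\le2D_F(w,y_N)+M\zeta_l^2$. Both bounds follow in this case too.
\end{proof}

\begin{proof}[Proof of \textbf{Lemma}~\ref{lem:noise}]
Along the edge to child $t$, the ratio $L_j\rho^{\nu_j-1}/\lambda$ is multiplied by
\[
t^{-3(\nu_j-1)/2}/(\beta k^2)\le\beta^{-1}t^{-(3\nu_j+1)/2}=\beta^{-1}t^{-1/\alpha_j}.
\]
Along a successor edge it does not increase. By \eqref{eq:effort}, every node $N$ with $B_j\pi_N\le1$ therefore satisfies
\begin{equation}\label{eq:scale}
L_j\rho_N^{\nu_j-1}/\lambda_N\le\beta^{-J}(B_j\pi_N)^{1/\alpha_j}\le\beta^{-J}B_j\pi_N .
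\end{equation}

Fix a query $v$ issued by $N'$, and condition on the past. The response $G_j$ is deterministic unless it uses an anchor $y_N$ with $q<1$. In that case $B_j\pi_N\le1$. By \textit{Lemma}~\ref{lem:model}, the inequality $a^{\nu_j-1}\le1+a^2$ for $a\ge0$, and \eqref{eq:scale}, its variance is at most
\[
\frac{4L_j\|x^v-y_N\|^{\nu_j-1}}{q}D_{\ell_j}(x^v,y_N)
\le\frac{4L_j\rho_N^{\nu_j-1}}{\Theta B_j\pi_{N'}}D_{\ell_j}(x^v,y_N)
\le\frac{4\beta^{-J}}{\Theta}\,\frac{\pi_N\lambda_N}{\pi_{N'}}\,D_{\ell_j}(x^v,y_N).
\]
The last coefficient depends on $j$ only through $N$. The responses are independent, and the divergences of all samples that use the same anchor sum to at most $D_F(x^v,y_N)$. Since $N'$ issues at most $k$ queries, \textit{Lemma}~\ref{lem:anchor} gives
\[
\sigma_{N'}\lesssim\frac1\Theta\sum_{N\preceq N''\preceq N'}\frac{\pi_N\lambda_N}{\pi_{N''}\lambda_{N''}}\cdot\frac{\pi_{N''}(\lambda_{N''}\rho_{N''})^2}{\pi_{N'}(\lambda_{N'}\rho_{N'})^2}\;\E Z_{N''},
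\]
where the sum is over $N$ and $N''$.

The product $\pi\lambda$ does not decrease along any edge, so the first fraction is at most $1$. The product $\pi(\lambda\rho)^2$ is unchanged along successor edges and is multiplied by $\beta^2k^4/t^4\ge\beta^2$ along child edges. So the second fraction is at most $\beta^{-2J}$. Hence $\sigma_{N'}\lesssim\Theta^{-1}\sum_{N''\preceq N'}\E Z_{N''}$. By \eqref{eq:mass} and \textit{Lemma}~\ref{lem:anchor},
\[
V_0=\sum_{N'}\pi_{N'}\sigma_{N'}\lesssim\frac1\Theta\sum_{N''}\pi_{N''}\E Z_{N''}\lesssim\frac1\Theta\Big(\frac{\delta_0^2}{\rho_0^2}+V_0\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \textbf{Lemma}~\ref{lem:call}]
(a) Since $V_0$ is finite, \textit{Lemma}~\ref{lem:noise} with $C_0$ large gives $V_0\le\delta_0^2/\big(24(6P)^J\rho_0^2\big)$. Substitute this into \eqref{eq:residual}. From now on, $\Theta\lesssim1$.

(b) The edge to child $t$ multiplies $\lambda$ by at least $\beta t^2$. Every internal node thus satisfies $1<8M/\lambda_N\le8\kappa\beta^{-J}\pi_N^2$, that is, $1\lesssim\sqrt\kappa\,\pi_N$. By \eqref{eq:mass}, there are $\lesssim\sqrt\kappa$ internal nodes. Each issues $k$ queries and is adjacent to at most $k+1$ leaves.

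(c) For $v$ issued by $N'$, let
\[
\omega_v:=\Theta\,\pi_{N'}\Big(1+\max_N\|x^v-y_N\|^2/\rho_N^2\Big).
\]
The maximum is over the internal nodes $N\preceq N'$ whose anchor is already defined, and is zero if there are none. A sample can be evaluated in three ways.
\begin{itemize}
\item If $B_j\pi_{N'}>1$, then $B_j\omega_v>1$.
\item If the model is being stored, then $N'=N$ and $\pi_N=\pi_W$. Either $W$ is the root, so $B_j\pi_W\ge1$, or the node preceding $W$ has $B_j\pi>1$, so $kB_j\pi_W>1$. Since $\Theta\ge k$, we get $B_j\omega_v\ge1$.
\item In the remaining case, $q\le B_j\omega_v$ by definition.
\end{itemize}
Finally, $\rho$ does not increase along edges. \textit{Lemma}~\ref{lem:anchor} and \eqref{eq:mass} give
\[
\sum_v\E\omega_v\lesssim\sum_{N'}\pi_{N'}\Big(1+\sum_{N''\preceq N'}\E Z_{N''}\Big)\lesssim1+\delta_0^2/\rho_0^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \textbf{Theorem}~\ref{thm:main}]
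(i) Make one call with $\lambda_0=\varepsilon/R^2$, $\rho_0=R$, $u=x^0$, $\psi=r+\frac{\lambda_0}2\|\cdot-x^0\|^2$ and $B_j=1+Q_j$. Then \eqref{eq:effort} holds, and $\delta_0\le R$ by \eqref{eq:prox}. Since $\Phi\le\Psi_0$ and $\Psi_0^\star\le\Phi^\star+\varepsilon/2$, inequality \eqref{eq:sc} and \textit{Lemma}~\ref{lem:call}(a) give $\E\Phi(x)-\Phi^\star\le\varepsilon/8+\varepsilon/2$. The counts follow from parts (b) and (c).

(ii) In phase $s=0,1,\dots$, let $x^{s+1}$ be the output of a call with $\lambda_0=m$, $u=x^s$, $\psi=r+\frac m2\|\cdot-x^s\|^2$ and
\[
\rho_0=R_s:=(3/4)^sR,\qquad B_j^{s}=1+Q_j\,(3/4)^{s(\nu_j-1)\alpha_j}.
\]
Again \eqref{eq:effort} holds, and we apply \textit{Lemma}~\ref{lem:call} conditionally on $x^s$.

Let $\bar x$ be the exact minimizer for this call. Since $m(x^s-\bar x)\in\partial\Phi(\bar x)$, strong convexity gives $\|\bar x-x^\star\|\le\frac12\|x^s-x^\star\|$. By \eqref{eq:prox}, $\delta_0\le\|x^s-x^\star\|$. The objective of the call is $2m$-strongly convex, so $\|x^{s+1}-\bar x\|\le\|e_0\|/(2m)$. With $|\cdot|$ the mean-square norm, we get $|x^{s+1}-x^\star|\le\frac34|x^s-x^\star|$. Therefore $|\delta_0|\le R_s$ in phase $s$.

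The vector $e_0-m(x^{s+1}-x^s)$ belongs to $\partial\Phi(x^{s+1})$ and has norm at most $\frac32\|e_0\|+m\delta_0$. By \eqref{eq:sc}, $\E\Phi(x^{s+1})-\Phi^\star\le2mR_s^2$, so $O(\cL)$ phases suffice. In phase $s$, sample $j$ is evaluated $\lesssim B_j^s$ times in expectation, and
\begin{equation}\label{eq:phase}
B_j^s\le w_j\big(\cL^{-1}+(3/4)^{2s/7}\big).
\end{equation}
Summing over the phases completes the proof.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem}~\ref{thm:lower}]
We use the standard devices of a chain function \cite{ass} and of random directions hidden by a flat region \cite{ws}. Let $S=|\cS|$ and $Q=\min\{\sqrt\kappa,\min_{j\in\cS}Q_j\}$. Take $x^0=0$, and let all losses outside $\cS$ vanish. It suffices to prove the bound on average over a random instance. We first treat setting (i).

\emph{The term $S$.} Let $r=\frac a2\|\cdot\|^2$ with $a=16\varepsilon/R^2$. Let one uniformly random loss in $\cS$ be $\pm aR$ times the first coordinate, with a random sign, and let the others vanish. If the algorithm never evaluates this loss, its conditional expected error is at least $aR^2/2=8\varepsilon$. This event thus has probability at most $1/8$. The first $\lfloor S/2\rfloor$ evaluations find the loss with probability at most $1/2$. So more than $S/2$ evaluations are made with probability at least $3/8$. We may now assume that $Q$ exceeds a large constant.

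\emph{The chain.} Let $K=\lfloor c_1Q\rfloor\ge16$ for a small absolute constant $c_1$, and let $b=R/K^{3/2}$. Let $\chi$ be the mollification of $8(|t|-3/8)_+$ by a symmetric kernel supported in $[-\frac18,\frac18]$. It is convex, vanishes on $[-\frac14,\frac14]$, is at least $1$ on $[\frac12,\infty)$, and has bounded derivatives of every positive order.

Draw a uniformly random orthonormal system $o_1,\dots,o_K$. Put $t_0=Kb$ and $t_l(x)=\langle o_l,x\rangle$, and define the \emph{links}
\[
\varphi_l(x)=\frac{8\varepsilon}{K}\,\chi\Big(\frac{t_{l-1}(x)-t_l(x)}{b}\Big),\qquad l=1,\dots,K .
\]
Draw $j_1,\dots,j_K$ independently and uniformly from $\cS$, and let $\ell_j^0=\sum_{l:j_l=j}\varphi_l$. All links vanish at $x^\star=Kb\sum_lo_l$, which has norm $R$. By Jensen's inequality,
\begin{equation}\label{eq:gap}
|t_K(x)|<b/8\quad\Longrightarrow\quad\sum_l\varphi_l(x)\ge8\varepsilon .
\end{equation}
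With $o_0=0$, we have $\sum_l\langle o_{l-1}-o_l,h\rangle^2\le4\|h\|^2$. Hence, for $\nu\in\{1,2,3\}$, the $(\nu+1)$-th derivative of any sum of distinct links has norm
\[
O\big(\varepsilon K^{-1}b^{-\nu-1}\big)=O\big(\varepsilon K^{(3\nu+1)/2}R^{-\nu-1}\big).
\]
For small $c_1$, each $\ell_j^0$ therefore has type $(\nu_j,L_j/2)$, and their sum has an $(M/2)$-Lipschitz gradient.

\emph{Making distant evaluations useless.} Let $\eta$ be smooth and convex, with $\eta(t)=0$ for $t\le-1$ and $\eta(t)=t$ for $t\ge1$. For $\tau\ge\max\{1,R,4\varepsilon\}$ and $j\in\cS$, put
\[
\vartheta(x)=\|x\|^2/\tau-2\tau,\qquad \ell_j=\vartheta+\tau\,\eta\big((\ell_j^0-\vartheta)/\tau\big),\qquad r=0 .
\]
Since $0\le\eta'\le1$ and $\eta''\ge0$, the function $\ell_j$ is convex. It satisfies $\ell_j\ge\ell_j^0$, with equality for $\|x\|\le\tau$. So $x^\star$ is a minimizer and $\Phi^\star=0$.

The functions $\ell_j^0$ grow at most linearly. There is thus a number $H$, independent of $\tau$, $d$ and the random choices, such that $\vartheta\ge\ell_j^0+2\tau$ whenever $\|x\|\ge H\tau$. Near such points $\ell_j=\vartheta$, and at such points $\Phi\ge8\varepsilon$.

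For $\|x\|\le H\tau$, the derivatives of $\ell_j^0-\vartheta$ of orders $1$ to $4$ are bounded independently of $\tau$ and $d$. By the chain rule, $\nabla^i\ell_j=\eta'\,\nabla^i\ell_j^0+O(1/\tau)$ everywhere, for $i=2,3,4$. The instance is therefore admissible for some $\tau$ that does not depend on $d$.

\emph{Information.} Consider a modified oracle with a counter $l$, initially $0$. When sample $j$ is evaluated, $l<K$ and $j=j_{l+1}$, the counter increases by one. The oracle then answers as if only the links up to the current counter existed.

Call an evaluation point, or the output, \emph{bad} if it has norm below $H\tau$ and $|t_{l'}(x)|\ge b/8$ for some $l'$ larger than the counter at the time the point is chosen. Consider a point of norm below $H\tau$ that is not bad, chosen when the counter is $l$. Links $l+2,\dots,K$ vanish in a neighborhood of it, and link $l+1$ matters only if $j=j_{l+1}$. So the modified and the true oracle agree until the first bad point.

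Run the algorithm against the modified oracle for at most $T=\lfloor SK/8\rfloor$ evaluations. Given the history and $o_1,\dots,o_l$, each later $o_{l'}$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. By Chebyshev's inequality, a bad point occurs with probability at most
\[
\frac{64(T+1)KH^2\tau^2}{b^2(d-K)},
\]
which is below $1/8$ for large $d$.

The answers do not depend on $j_{l+1}$ until it is found. So each increase of the counter takes more than $S/2$ evaluations with conditional probability at least $1/2$. (For this count, let the algorithm go on evaluating arbitrarily after it stops.) The number of such increases dominates a $\mathrm{Binomial}(K,\frac12)$ variable, which is below $K/4$ with probability at most $4/K\le1/4$. The counter thus reaches $K$ within $T$ evaluations with probability at most $1/4$.

By \eqref{eq:gap}, the true run stops within $T$ evaluations with $\Phi(x)<8\varepsilon$ with probability at most $3/8$. By Markov's inequality, $\Phi(x)\ge8\varepsilon$ has probability at most $1/8$. So more than $T$ evaluations are made with probability at least $1/2$, and their expected number is at least $SK/16$.

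\emph{Setting (ii).} Use the same instances with $\varepsilon':=2mR^2$ in place of $\varepsilon$, which changes $Q$ by a constant factor. The first instance is already $m$-strongly convex. In the second, take $r=\frac m2\|\cdot\|^2$. The minimizer has norm at most $R$ by \eqref{eq:prox}, and the guarantee of the algorithm implies $\E F(x)\le\frac12mR^2+\varepsilon\le\varepsilon'$. The preceding argument then applies to $F$.
\end{proof}

\begin{proof}[Proof of \textbf{Corollary}~\ref{cor:time}]
Use a breadth-first tree rooted at the coordinator. Each agent forwards the query point and performs its evaluations. Once it has heard from its children, it sends the sum of its own response and theirs. Inserting barriers between the downward, working and upward stages can only delay completion, so we bound these stages separately.

Let $\theta=p_{\min}/4$. A geometric waiting time $G$ with parameter $p\ge p_{\min}$ satisfies $\E e^{\theta G}\le(1-\theta/p)^{-1}\le e^{2\theta/p}$. For any random variables $T_1,\dots,T_n$,
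\[
\E\max_iT_i\le\theta^{-1}\big(\ln n+\max_i\ln\E e^{\theta T_i}\big).
\]
The duration of each communication stage is a maximum, over at most $n$ paths, of sums of at most $\Delta+1$ successive waiting times. Its mean is therefore $O((\Delta+\ln2n)/p_{\min})$.

At query $v$ and given the past, agent $i$ performs $X_i$ evaluations, where $X_i$ is a sum of independent Bernoulli variables. By \textit{Lemma}~\ref{lem:call}(c), $\E X_i\le\omega_v\sum_{j\in\cD_i}B_j$. Its working time $T_i$ consists of at most $1+X_i/E_i$ waiting times. Put $\gamma=2\theta/(p_iE_i)\le\frac12$. Then
\[
\ln\E e^{\theta T_i}\le\tfrac12+\ln\E e^{\gamma X_i}\le\tfrac12+2\gamma\,\E X_i .
\]
The working stage thus has conditional mean at most
\[
O\Big(\frac{\ln2n}{p_{\min}}\Big)+4\omega_v\max_i\frac{\sum_{j\in\cD_i}B_j}{p_iE_i}.
\]
The weight $\omega_v$ comes out of the maximum because it is common to all agents. Summing over the queries with \textit{Lemma}~\ref{lem:call}(b) and (c), and over the phases with \eqref{eq:phase}, gives \eqref{eq:time}.

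For the converse, split $\cD_i$ into $O(\ln\kappa)$ classes within which $1+Q_j$ varies by a factor of at most $2$. Apply \textit{Theorem}~\ref{thm:lower} to the class with the largest sum of $1+Q_j$. Since $w_j\le(1+Q_j)\cL$, agent $i$ makes $\Omega(\mathcal W_i/(\cL\ln\kappa))$ evaluations in expectation on some instance. By Wald's identity, this expectation is at most $p_iE_i$ times the expected number of rounds. Taking the maximum over $i$ completes the proof.
\end{proof}

\end{document}
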